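\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{Cond}{Condition}
\newtheorem{Example}{Example}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bbr}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Var}{Var}

\title{On the tails of sums of $m$-dependent random fields\\ with small limiting variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
The central limit theorem of Wang and Woodroofe for stationary $m$-dependent random fields assumes a bound on the variances of all rectangular sums. We determine what is lost in the large deviation range when this assumption is dropped. Consider stationary centered $m$-dependent fields on $\Z^d$, $m\ge2$, that are bounded by one and have limiting variance $\sigma^2$. Let $x$ be small, let $\sigma$ be small enough in terms of $x$ and $m$, and let $n$ be large. Then the largest possible probability that the sum over a cube of side $n$ reaches $xn^d$ is $\sigma^{\Theta((xn/m)^d)}$, with constants depending only on $d$. Under the variance assumption the exponent is at least linear in $x$. In particular, Bennett's inequality with the limiting variance fails in every dimension $d\ge2$. The lower bound comes from a construction of finitely dependent fields in which one rare event changes the sum by an amount of surface order.
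\end{abstract}

\section{Introduction}

Let $\{Y_i\}_{i\in\Z^d}$ be a stationary, centered, $m$-dependent random field with $|Y_i|\le1$. With $\bbr{a,b}=\{a,\dots,b\}$, put
\begin{equation}\label{eq:sigma}
S_n=\sum_{i\in\bbr{1,n}^d}Y_i,\qquad
\sigma^2=\lim_{n\to\infty}\frac{\EE S_n^2}{n^d}=\sum_{i\in\Z^d}\EE(Y_0Y_i).
\end{equation}
We ask how well the limiting variance $\sigma^2$ controls the tail of $S_n$. Because of cancellation, $\sigma^2$ may be far smaller than $\EE Y_0^2$.

Such cancellation is usually excluded by assumption. In their study of kernel density estimators, Wang and Woodroofe \cite[Theorem 2]{WW} proved a central limit theorem for triangular arrays of stationary $m$-dependent fields, where $m$ may grow. They cut the cube into independent blocks and discard the corridors between the blocks. This step uses their key condition, which for a nondegenerate limit reads
\begin{equation}\label{eq:key}
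\Big\|\sum_{i\in\bbr{1,j_1}\times\dots\times\bbr{1,j_d}}Y_i\Big\|_2\le A\sigma\,(j_1\cdots j_d)^{1/2}\quad\text{for all }j\in\mathbb N^d,
\end{equation}
with $A$ bounded along the array. The earlier theorem of Heinrich \cite{Heinrich} assumes a bound on the sum of the individual variances.

Condition \eqref{eq:key} gives $\EE Y_0^2\le A^2\sigma^2$. The tails are then like those of a sum of independent blocks, since Bennett's inequality \cite{Bennett} and the coloring argument of Hoeffding \cite{Hoeffding} and Janson \cite{Janson04} yield
\begin{equation}\label{eq:bennett}
\PP(S_n\ge xn^d)\le\Big(\frac{e\,\EE Y_0^2}{x}\Big)^{x(n/m)^d},\qquad x>0.
\end{equation}
Individual moments also enter the Bernstein inequality for $m$-dependent fields stated in \cite[Theorem A.1]{Roth}, and the recent Berry--Esseen bounds in \cite{CSZ,JL}. For $d=1$, on the other hand, Janson \cite{Janson21} showed by a martingale argument that Lindeberg's theorem needs no variance assumption. It is therefore natural to try to replace $\EE Y_0^2$ by $\sigma^2$ in \eqref{eq:bennett}.

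We show that this is impossible for $d\ge2$, and we find the bound that holds instead. For small $x$, sufficiently small $\sigma$ and large $n$, the worst-case tail is
\[
\sigma^{\Theta(x^d(n/m)^d)}\qquad\text{rather than}\qquad\sigma^{\Theta(x(n/m)^d)}
\]
(Theorem \ref{thm:1}). In this range, dropping \eqref{eq:key} costs a factor of order $x^{d-1}$ in the exponent, and no more. To our knowledge, this dependence on the dimension has not been observed before.

The upper bound uses blocks and corridors as in \cite{WW}, but estimates the corridors by their volume. The main work is the example showing that this crude estimate cannot be improved. Its building block is a field on a cube of side $n$ whose sum has a tiny variance $v$, and yet is of order $n^{d-1}$ with probability proportional to $v$ (Theorem \ref{thm:2}).

Functions of independent variables in a fixed window cannot provide such examples. Finitely dependent processes that are not of this form were found in \cite{AGKV} and \cite{HL}, among others. As in \cite{AGKV} and in Shearer's construction \cite{Shearer}, we write down a signed measure with the required independence and then prove that it is positive. Here positivity comes from network flows and an isoperimetric inequality.

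Our results concern tail probabilities. They do not show that \eqref{eq:key} is necessary for the central limit theorem itself, and they do not affect the application to density estimation in \cite{WW}.

Section \ref{sec:main} states the results, and Section \ref{sec:ex} compares them with known bounds. The upper bounds are proved in Section \ref{sec:upper} and the examples are built in Section \ref{sec:lower}. Section \ref{sec:proofs} contains the proofs of the lemmas.

\section{Assumptions and the main results}\label{sec:main}

Distances in $\Z^d$ are taken in the supremum norm $|\cdot|$. For $U\subset\Z^d$ let $\F_U$ be the $\sigma$-algebra generated by $\{Y_i\}_{i\in U}$, and for finite $U$ let $S_U=\sum_{i\in U}Y_i$. The letters $c$ and $C$ stand for positive constants that depend only on $d$ and need not be the same at each occurrence.

\begin{Cond}\label{cond:1}
$\EE Y_i=0$ and $|Y_i|\le1$ for all $i$. For an integer $m\ge2$, the $\sigma$-algebras $\F_U$ and $\F_W$ are independent whenever $U$ and $W$ are at distance at least $m$.
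\end{Cond}

\begin{Cond}\label{cond:2}
The field is stationary, and $\sigma>0$ in \eqref{eq:sigma}.
\end{Cond}

The convention for $m$ follows \cite{WW}, so $m=2$ is the smallest nontrivial range. The definition there is worded for pairs of sites, but the proof uses independence of sets, as in Condition \ref{cond:1}.

\begin{Thm}\label{thm:1}
Let $d\ge1$, $m\ge2$ and $0<x\le12^{-d-1}$.
\begin{itemize}
\item[(i)] If Conditions \ref{cond:1} and \ref{cond:2} hold and $\sigma\le c(x/m)^{d+2}$, then
\[
\PP(S_n\ge xn^d)\le\sigma^{c(xn/m)^d}\quad\text{for all }n\ge Cm/x^2.
\]
\item[(ii)] If $0<\sigma\le\exp\{-Cm^{2d}x^{-d}\log^2(m/x)\}$, then there is a finite-valued field that satisfies Conditions \ref{cond:1} and \ref{cond:2}, has limiting variance $\sigma^2$, and has
\[
\PP(S_n\ge xn^d)\ge\sigma^{C(xn/m)^d}\quad\text{for all }n\ge Cm/x^2.
\]
\end{itemize}
\end{Thm}

The second theorem describes the rare event behind part (ii). It does not involve stationarity.

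\begin{Thm}\label{thm:2}
Let $d\ge2$, $n\ge4$ and $c_0=6^{-d}/2$. Consider fields on $\bbr{1,n}^d$ that satisfy Condition \ref{cond:1} with $m=2$, and write $v=\EE S_n^2$.
\begin{itemize}
\item[(i)] Every such field satisfies $\PP(S_n>Cn^{d-1})\le n^4v^2$ and
\[
\PP(S_n\ge c_0n^{d-1})\le Cn^{2d+1}\,v\,\big(v+e^{-cn^d/\log^2n}\big).
\]
\item[(ii)] For every $0<v\le cn^{-d}$ there is such a field with
\[
\PP(S_n\ge c_0n^{d-1})\ge v\,e^{-Cn^d\log^2n}.
\]
\end{itemize}
\end{Thm}

\begin{Rem}
By Theorem \ref{thm:2}, the values that $S_n$ can reach with probability proportional to $v$, as $v\to0$, extend to order $n^{d-1}$ and no further. For $0<v\le e^{-n^d}$, the largest probability of reaching $c_0n^{d-1}$ is $v\exp(-n^{d+o(1)})$ as $n\to\infty$.
\end{Rem}

\begin{Rem}
The field in Theorem \ref{thm:1}(ii) depends on $x$, $m$ and $\sigma$, but not on $n$. We do not determine the worst-case tail when $\sigma$ lies between the thresholds in (i) and (ii).
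\end{Rem}

\section{Examples and discussions}\label{sec:ex}

\begin{Coro}\label{coro:1}
Let $d\ge2$ and $m=2$. There are no constants $c_1,c_2>0$ such that, for every field satisfying Conditions \ref{cond:1} and \ref{cond:2} and every $x>0$,
\begin{equation}\label{eq:false}
\PP(S_n\ge xn^d)\le(c_1\sigma^2/x)^{c_2xn^d}\quad\text{for all large }n.
\end{equation}
\end{Coro}

\begin{proof}
Compare \eqref{eq:false} with Theorem \ref{thm:1}(ii), take logarithms, and let $\sigma\to0$ with $x$ fixed. This gives $Cx^d\ge2c_2x$, which is false for small $x$.
\end{proof}

\begin{Example}\label{ex:1}
We recall the proof of \eqref{eq:bennett}. For $\theta\ge0$ we have $\EE e^{\theta Y_0}\le\exp(e^\theta\EE Y_0^2)$. The variables in each residue class modulo $m\Z^d$ are independent, so H\"older's inequality gives
\[
\EE e^{\theta S_n/m^d}\le\exp\{(n/m)^de^\theta\EE Y_0^2\}.
\]
If $x\ge\EE Y_0^2$, take $e^\theta=x/\EE Y_0^2$. Otherwise \eqref{eq:bennett} is trivial. Thus \eqref{eq:key} implies \eqref{eq:false} with $c_1=eA^2$ and $c_2=m^{-d}$.
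\end{Example}

\begin{Example}
The remaining hypotheses of \cite[Theorem 2]{WW} cannot take the place of \eqref{eq:key}. Fix $m=2$ and a small $x$. For large $n$, let the $n$th row of an array be the field of Theorem \ref{thm:1}(ii) with $\sigma=\sigma_n=n^{-1/10}$, divided by $\sigma_n$. Take blocks of side $l_n=\lfloor n^{1/4}\rfloor$. The variance of a block sum is $l_n^d(1+O(l_n^{-1}\sigma_n^{-2}))\sim l_n^d$. The block sums are bounded by $l_n^d/\sigma_n=o(n^{d/2})$, so they satisfy Lindeberg's condition.

The row sum reaches $xn^d/\sigma_n$ with probability at least $n^{-Cx^dn^d}$. For an array with the same bound on the summands that also satisfies \eqref{eq:key}, this probability is eventually at most $n^{-cxn^d}$.
\end{Example}

\begin{Example}
Let $Y_i=g(\epsilon_{i-k}:k\in\bbr{0,r-1}^d)$, with i.i.d.\ variables $\epsilon_i$. The approximating fields in \cite{WW} have this form. Let $P_j$ be the martingale projections for the lexicographic order, and put $Y'_j=\sum_iP_jY_i$. The field $Y'$ is stationary, $2r$-dependent and bounded by $2r^d$, and $\EE(Y'_0)^2=\sigma^2$. Its sum over $\bbr{1,n}^d$ differs from $S_n$ by $O(n^{d-1})$. Applying \eqref{eq:bennett} to $Y'/(2r^d)$ gives \eqref{eq:false}, with constants that depend on $r$ and $d$. Hence no fixed window can produce the fields behind Corollary \ref{coro:1}.
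\end{Example}

\section{Tail bounds for $m$-dependent random fields}\label{sec:upper}

For finite $R$, let $R^+$ be the set of sites at distance less than $m$ from $R$, and put
\[
D_R=\EE(S_{R^+}\mid\F_R)=S_R+\EE(S_{R^+\setminus R}\mid\F_R).
\]
Under Condition \ref{cond:1}, $D_R=\EE(S_\Lambda\mid\F_R)$ for every finite $\Lambda\supset R^+$. For $d=1$ these projections give the martingale used in \cite{Janson21}.

\begin{Lem}\label{lem:slab}
Assume Condition \ref{cond:1}. Let $l\ge m$, and suppose that $\EE D_R^2\le\theta$ for every rectangle $R\subset\bbr{1,l}^d$. With $a=2d\,3^{d-1}+2$ and $B=ml^{d-1}$,
\[
\PP(S_l>raB)\le(l^2\theta)^r,\qquad r=1,2,\dots
\]
\end{Lem}

\begin{proof}[Proof of Theorem \ref{thm:1}(i)]
Let $l=\lceil4(a+d)m/x\rceil$ and $R\subset\bbr{1,l}^d$. The $k^d$ variables $D_{R+(l+m)j}$, $j\in\bbr{0,k-1}^d$, are independent and centered. Each is a conditional expectation of $S_\Lambda$, for one cube $\Lambda$ of side $k(l+m)+m$. Bessel's inequality gives $k^d\EE D_R^2\le\EE S_\Lambda^2$. Letting $k\to\infty$, we get $\EE D_R^2\le(2l)^d\sigma^2$. By our assumption on $\sigma$ we may suppose that $2^dl^{d+2}\sigma\le1$. Then $\sigma\le1/4$, and Lemma \ref{lem:slab} gives $\PP(S_l>raB)\le\sigma^r$.

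Now place $\lfloor n/(l+m)\rfloor^d$ blocks of side $l$ in $\bbr{1,n}^d$, separated by corridors of width $m$. At most $d(m/l+l/n)n^d$ sites are left uncovered. For the $\nu$th block, let $r_\nu$ be the least integer $r\ge0$ such that the block sum is at most $(r+1)aB$. The $r_\nu$ are independent, and $\EE\sigma^{-r_\nu/2}\le\sum_{r\ge0}\sigma^{r/2}\le2$. For $n\ge4dl/x$,
\[
S_n\le\Big(\frac{(a+d)m}{l}+\frac{dl}{n}\Big)n^d+aB\sum_\nu r_\nu\le\frac{xn^d}{2}+aB\sum_\nu r_\nu .
\]
So $S_n\ge xn^d$ implies $\sum_\nu r_\nu\ge2(n/l)^d$. By Markov's inequality, this has probability at most $(2\sigma)^{(n/l)^d}\le\sigma^{(n/l)^d/2}$.
\end{proof}

For Theorem \ref{thm:2}(i) we need two further estimates. Write $S(w)=\sum_iw_iY_i$.

\begin{Lem}\label{lem:two}
In the setting of Theorem \ref{thm:2}, the following hold.
\begin{itemize}
\item[(a)] If $U$ and $W$ are at distance at least $4$, $F\in\F_U$ and $F'\in\F_W$, then
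\[
\EE(S_n^2\ind_F\ind_{F'})\le2v\big(\PP(F)+\PP(F')\big).
\]
\item[(b)] Let $w:\bbr{1,n}^d\to[0,1]$ be supported in a cube of side $\rho\ge1$, with $|w_i-w_j|\le\lambda$ whenever $|i-j|=1$. Then, for $u>0$,
\[
\PP(S(w)\ge2u)\le v/u^2+\exp\{-cu^2/(\lambda^2\rho^d)\}.
\]
\end{itemize}
\end{Lem}

\begin{proof}[Proof of Theorem \ref{thm:2}(i)]
Extend the field by zero. Then $D_R=\EE(S_n\mid\F_R)$, and the first bound is Lemma \ref{lem:slab} with $l=n$, $\theta=v$ and $r=2$. For the second bound we may take $n$ large, since Chebyshev's inequality covers bounded $n$.

For $z\in\mathbb R^d\setminus\{0\}$, divide the $2d$ functions $(\pm2z_\tau/|z|-1)_+$ by their sum, which is at least one. Call the results $\psi_{\pm\tau}$. For a center $o\in\bbr{1,n}^d$, a direction $\pm\tau$ and an integer $4\le j\le1+\log_2n$, define the weight
\[
w_i=\psi_{\pm\tau}(i-o)\,\big(1-\big|\log_2|i-o|-j\big|\big)_+,\qquad w_o=0 .
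\]
It is supported in $\{\pm(i_\tau-o_\tau)>4\}$, and Lemma \ref{lem:two}(b) applies with $\lambda=C2^{-j}$ and $\rho=2^{j+2}$. Call it \emph{heavy} if $S(w)\ge2u$, where $u=cn^{d-1}/\log n\ge1$. Since $\lambda^2\rho^d\le Cn^{d-2}$, a given weight is heavy with probability at most $v+e^{-cn^d/\log^2n}$.

Suppose that $S_n\ge c_0n^{d-1}$. The weights with center $o$ add up to one where $|i-o|\ge16$, and to at most one elsewhere. If the constant in $u$ is small, every center therefore has a heavy weight.

Let $k_\tau$ be the largest $\tau$th coordinate of the center of a heavy weight with direction $+\tau$, or $0$ if there is none. Heavy weights are not identically zero, so $k_\tau<n$. A heavy weight with center $(k_1+1,\dots,k_d+1)$ must have a direction $-\tau$. It is supported in $\{i_\tau<k_\tau-3\}$, which forces $k_\tau>0$. Hence there is also a heavy weight supported in $\{i_\tau>k_\tau+4\}$.

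We have found two heavy weights whose supports are at distance at least $4$. There are at most $Cn^{2d+1}$ pairs of weights. Since $S_n^2\ge1$ on our event, summing Lemma \ref{lem:two}(a) over the pairs completes the proof.
\end{proof}

\section{Lower bounds by signed perturbation}\label{sec:lower}

Join two sites by an edge if their distance lies in $\bbr{1,m-1}$. For $H\subset\Z^d$, let $E(H)$ be the set of edges inside $H$, and let $\deg_H$ denote degrees in this graph. For $U\subset H$, let $\partial_HU$ be the set of edges between $U$ and $H\setminus U$. Fix an integer $k\ge4$ and set
\begin{gather*}
b=\lfloor m/2\rfloor,\qquad L=bk,\qquad V=\bbr{1,L}^d,\qquad N=L^d,\\
M=10N,\qquad h=Mb^d/k,\qquad K=(2m)^dM.
\end{gather*}
Then $b\ge m/3$, $L\ge m$, and $h$ is an integer between $10$ and $10N^2$.

A \emph{flow} on a set of edges assigns to each edge $\{i,j\}$ numbers $y(i,j)=-y(j,i)\in[-M,M]$. Its divergence is $\dv y(i)=\sum_jy(i,j)$. Flows and vectors are extended by zero when needed, and $q(U)=\sum_{i\in U}q(i)$.

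Both lower bounds follow from one proposition.

\begin{Prop}\label{prop:1}
Let $0<\sigma\le1/(2K)$. On every cube $\Lambda$ there is a field satisfying Condition \ref{cond:1}, with $\EE S_\Lambda^2=\sigma^2|\Lambda|$, such that the following hold.
\begin{itemize}
\item[(a)] If $\Lambda$ contains $J$ translates of $V$ at mutual distance at least $m$, then
\[
\PP\big(S_\Lambda\ge6^{-d}JN/k-2K\sigma^2|\Lambda|\big)\ge e^{-|\Lambda|/N}\big(\sigma^2e^{-Cm^dN\log^2N}\big)^J .
\]
\item[(b)] There is a finite-valued field on $\Z^d$, satisfying Conditions \ref{cond:1} and \ref{cond:2} with limiting variance $\sigma^2$, which for every $\Lambda$ agrees in law with the field on $\Lambda$ on the sites at distance more than $L$ from $\Z^d\setminus\Lambda$.
\end{itemize}
\end{Prop}

\begin{proof}[Proof of Theorem \ref{thm:1}(ii)]
Take $k=\lfloor12^{-d}/(3x)\rfloor\ge4$, so that $cm/x\le L\le m/x$. The assumption on $\sigma$ ensures that
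\[
\sigma\le1/(2K),\qquad 4K\sigma^2\le x,\qquad e^{-Cm^dN\log^2N}\ge e\sigma,
\]
where $C$ is the constant in Proposition \ref{prop:1}(a). Let $\Lambda=\bbr{1-L,n+L}^d$. The assumption on $n$ ensures that $|\Lambda|\le(1+x)n^d$.

Place translates of $V$ in $\Lambda$ on a grid of spacing $2L$. Their number $J$ satisfies $(n/2L)^d\le J\le|\Lambda|/N$. On the event in Proposition \ref{prop:1}(a), we have $S_\Lambda\ge3xn^d-xn^d$, and hence $S_n\ge xn^d$. This event has probability at least $\sigma^{3|\Lambda|/N}\ge\sigma^{6(n/L)^d}$. By (b), the same bound holds for the stationary field.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}(ii)]
Take $m=2$, $k=L=n$, $\Lambda=V$, $J=1$ and $\sigma^2=v/N$. If $v\le c/N$, then $\sigma\le1/(2K)$ and $2Kv\le c_0n^{d-1}$. Now apply Proposition \ref{prop:1}(a).
\end{proof}

We turn to Proposition \ref{prop:1}. We start from a moving average whose sum has a small variance, and we add a rare configuration equal to $h$ on $V$. To preserve $m$-dependence, this configuration must come with signed corrections. The negative corrections are absorbed by further configurations, which need corrections of their own. The next lemma says that this procedure stops and that all values stay bounded.

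\begin{Lem}\label{lem:tree}
Let $\Delta=\lfloor3N\log(1+h)\rfloor$. There is a rooted tree $\T$, with depth at most $\Delta$ and at most $(2N+1)^\Delta$ nodes, that has the following properties.
\begin{itemize}
\item[(a)] Each inner node $\gamma$ carries a connected set $H_\gamma\subset V$ with $|H_\gamma|>N/2$, and vectors $q_\gamma,t_\gamma\in\Z^{H_\gamma}$ with $|q_\gamma(i)|\le M\deg_{H_\gamma}(i)$ and $t_\gamma(i)\ge1$. The root is an inner node, with $H=V$ and $q\equiv h$. Leaves have $H=\emptyset$ and $q=0$.
\item[(b)] The children of an inner node $\gamma$ are indexed by the nonempty sets $A\subset H_\gamma$. The child $\beta$ with index $A$ satisfies $H_\beta\subset H_\gamma$ and
\begin{equation}\label{eq:child}
q_\gamma-t_\gamma\ind_A=q_\beta+\dv y_\beta+u_\beta .
\end{equation}
Here $y_\beta$ is an integer flow on $E(H_\gamma)\setminus E(H_\beta)$, and $u_\beta\in\bbr{0,2N}^{H_\gamma\setminus H_\beta}$. If $\beta$ is an inner node, then $u_\beta=0$. If $\beta$ is a leaf, then $u_\beta$ has at most one nonzero entry.
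\end{itemize}
\end{Lem}

We also use a standard form of the local lemma; see \cite{Shearer,SS}.

\begin{Lem}\label{lem:lll}
Let real numbers $a_\beta$ be attached to the vertices of a finite graph. Suppose that the sum of $|a_\beta|$ over any vertex and its neighbors is at most $1/4$. Then
\[
\sum_{I\text{ independent}}\ \prod_{\beta\in I}a_\beta\ \ge\ \prod_\beta(1-2|a_\beta|)\ \ge\ e^{-4\sum_\beta|a_\beta|}.
\]
\end{Lem}

\begin{proof}[Proof of Proposition \ref{prop:1}]
\emph{Step 1: the signed measure.}
Let $\xi$ be a random flow whose values on different edges are independent and uniform on $\bbr{-M,M}$. Independently, let $\zeta_i$ be i.i.d., equal to each of $1,\dots,2N$ with probability $p$ and to $0$ otherwise. At $p=1/(4N)$ we have $\Var\zeta_0\ge1/4$. So we can choose $p\in(0,1/(4N)]$ with $\Var\zeta_0=K^2\sigma^2$. Since $\Var\zeta_0\le(2N)^3p$ and $\PP(\zeta_0=0)\ge1/2$,
\begin{equation}\label{eq:p}
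p\ge\sigma^2/N,\qquad \mu:=\EE\zeta_0\le\EE\zeta_0^2\le2K^2\sigma^2 .
\end{equation}
For a vector $z$ with positive entries, write $z^q=\prod_iz_i^{q(i)}$. For finite $H$, put
\[
G^0_H(z)=\EE\,z^{\dv(\xi|_{E(H)})+\zeta|_H}.
\]
Set
\[
\kappa=2(2M+1)^{(2m)^d},\qquad\delta=\frac1{8\cdot4^dN},\qquad\eta=\frac{\delta^{\Delta+1}}{\kappa^N|\T|}.
\]
Then $\log(1/\eta)\le Cm^dN\log^2N$. Give an inner node $\gamma$ the weight
\[
w_\gamma=p\,\eta\,\delta^{-\mathrm{depth}(\gamma)}\kappa^{N-|H_\gamma|},
\]
and give each leaf the weight $1$.

Attach a translated copy of $\T$ to every translate of $V$ contained in $\Lambda$. From now on, nodes are nodes of these copies. Call a family $\Gamma$ of inner nodes \emph{separated} if the sets $H_\gamma$, $\gamma\in\Gamma$, are at mutual distance at least $m$. The empty family is included. Define
\begin{equation}\label{eq:G}
G(z)=G^0_\Lambda(z)\sum_{\Gamma\text{ separated}}\ \prod_{\gamma\in\Gamma}
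\frac{w_\gamma\,z^{q_\gamma}\prod_{i\in H_\gamma}\big(1-z_i^{-t_\gamma(i)}\big)}{G^0_{H_\gamma}(z)} .
\end{equation}
The denominators cancel against factors of $G^0_\Lambda$. So $G$ is a Laurent polynomial, and $G(1,\dots,1)=1$.

\emph{Step 2: positivity.}
A \emph{configuration} is a triple $\omega=(\Gamma,y,u)$. Here $\Gamma$ is separated, $y$ is an integer flow on $E(\Lambda)\setminus\bigcup_{\gamma\in\Gamma}E(H_\gamma)$, and $u$ is a $\bbr{0,2N}$-valued vector on $\Lambda\setminus\bigcup_{\gamma\in\Gamma}H_\gamma$. Put
\[
X(\omega)=\sum_{\gamma\in\Gamma}q_\gamma+\dv y+u,\qquad
\pi(\omega)=\PP(\xi=y,\ \zeta=u)\prod_{\gamma\in\Gamma}w_\gamma ,
\]
where the equalities inside $\PP$ are required only where $y$ and $u$ are defined.

The terms in the expansion of \eqref{eq:G} are indexed by a configuration $\omega$ and sets $A_\gamma\subset H_\gamma$, $\gamma\in\Gamma$. Such a term has coefficient $(-1)^{\sum|A_\gamma|}\pi(\omega)$ and exponent $X(\omega)-\sum t_\gamma\ind_{A_\gamma}$. For each $\gamma$ with $A_\gamma\ne\emptyset$, replace $\gamma$ by its child $\beta$ with index $A_\gamma$, extend $y$ and $u$ by $y_\beta$ and $u_\beta$, and drop $\beta$ if it is a leaf. This maps the term to a configuration $\omega'$. By \eqref{eq:child}, the exponent of the term is $X(\omega')$.

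Fix $\omega'=(\Gamma',y',u')$. Call a node $\beta$ with parent $\gamma$ \emph{available} if
\begin{itemize}
\item $\beta$ is a leaf or belongs to $\Gamma'$;
\item $H_\gamma$ is at distance at least $m$ from $H_{\beta'}$ for all $\beta'\in\Gamma'\setminus\{\beta\}$;
\item $y'$ and $u'$ extend $y_\beta$ and $u_\beta$.
\end{itemize}
Say that two available nodes \emph{conflict} if the sets of their parents are at distance less than $m$. A term mapped to $\omega'$ determines the set $I$ of children that were used. These are available and have no conflicts. Conversely, each such set $I$ comes from exactly one term, obtained by restoring the parents. The coefficient of this term is $\pi(\omega')\prod_{\beta\in I}a_\beta$, where
\[
a_\beta=\frac{(-1)^{|A|}\,w_\gamma}{w_\beta\,\PP(\xi=y_\beta,\ \zeta=u_\beta)}
\]
and $A$ is the index of $\beta$.

Each site meets fewer than $(2m)^d$ edges. So the probability in the denominator is at least $\kappa^{-|H_\gamma\setminus H_\beta|}$ if $\beta$ is an inner node, and at least $p\kappa^{-|H_\gamma|}$ if $\beta$ is a leaf. Hence $|a_\beta|\le\delta$ for inner nodes and $|a_\beta|\le\delta/|\T|$ for leaves.

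The sets of two inner nodes of the same copy of $\T$ intersect, so each copy has at most one node in $\Gamma'$. The sum of $|a_\beta|$ over the available nodes of one copy is therefore at most $2\delta$. A node can conflict with nodes of at most $(4L)^d$ copies, including its own, and $2\delta(4L)^d=1/4$. There are at most $|\Lambda|$ copies. Lemma \ref{lem:lll}, applied to the conflict graph, gives
\begin{equation}\label{eq:pos}
G(z)=\sum_\omega\pi(\omega)Z(\omega)z^{X(\omega)},\qquad Z(\omega)\ge e^{-8\delta|\Lambda|}\ge e^{-|\Lambda|/N}.
\end{equation}
Thus $G$ is the generating function of a random vector $X\in\Z^\Lambda$. Put $Y_i=(X_i-\mu)/K$. By \eqref{eq:pos} and Lemma \ref{lem:tree}(a), $X_i$ lies between $-M\deg_\Lambda(i)$ and $M\deg_\Lambda(i)+2N$. As $0\le\mu\le2N$, we get $|Y_i|\le1$.

\emph{Step 3: marginals.}
The generating function of $X|_U$ is obtained by setting $z_i=1$ off $U$. This removes from \eqref{eq:G} every node with $H_\gamma\not\subset U$. We use this three times.

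First, let $U$ be the union of two sets $U_1,U_2$ at distance at least $m$. Each remaining $H_\gamma$ is connected, so it lies in $U_1$ or in $U_2$. Nodes in different parts are automatically separated, so the sum in \eqref{eq:G} factorizes. So does $G^0_\Lambda$, because no edge meets both parts. This proves $m$-dependence.

Second, if $|U|\le N/2$, then no node remains, and $X|_U$ has the same law as the restriction of $\dv(\xi|_{E(\Lambda)})+\zeta$. Since $N\ge4$, the two fields have the same means and covariances. A divergence sums to zero. Hence $\EE Y_i=0$ and $\sum_{j\in\Lambda}\EE(Y_iY_j)=\sigma^2$ for each $i\in\Lambda$. In particular, $\EE S_\Lambda^2=\sigma^2|\Lambda|$.

Third, let $U$ be at distance more than $L$ from $\Z^d\setminus\Lambda$. Then all edges and all translates of $V$ that meet $U$ lie in $\Lambda$. So the law of $X|_U$ does not depend on $\Lambda$, and it is unchanged when $U$ is translated. Kolmogorov's extension theorem gives (b).

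\emph{Step 4: the rare event.}
Let $\Gamma$ consist of the roots of the $J$ given translates of $V$. The configurations with this $\Gamma$ have total weight $\sum\pi(\omega)=(p\eta)^J$, and in each of them the entries of $X(\omega)$ add up to at least $JhN$. Since $h/K\ge6^{-d}/k$, part (a) follows from \eqref{eq:p} and \eqref{eq:pos}.
\end{proof}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:slab}]
Consider slabs $R=\bbr{s,s'}\times\bbr{1,l}^{d-1}$. There are at most $l^2$ of them, and
\[
|S_R-D_R|\le|R^+\setminus R|\le2dm(3l)^{d-1}=(a-2)B.
\]
Hence $\PP(S_R>(a-1)B)\le\PP(D_R>1)\le\theta$.

Starting from the first slice, extend a slab until its sum first exceeds $(a-1)B$. Then skip $m-1$ slices and start again. A completed slab and the skipped slices together contribute at most $aB$. So if $S_l>raB$, at least $r$ slabs are completed. They are at mutual distance at least $m$. The claim follows from independence and a union bound over such $r$-tuples of slabs.
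\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
(a) Put $f=\ind_F-\PP(F)$ and $g=\ind_{F'}-\PP(F')$. For any sites $i,j$, the variables $f,g,Y_i,Y_j$ split into two independent groups, because two sites cannot link $U$ to $W$. So their joint cumulant vanishes. All four are centered and $\EE(fg)=0$. Summing over $i$ and $j$ gives
\[
\EE(S_n^2fg)=2\,\EE(S_nf)\,\EE(S_ng)\le2v\sqrt{\PP(F)\PP(F')} .
\]
Since $\ind_F\ind_{F'}\le fg+\PP(F)+\PP(F')$, part (a) follows.

(b) All sets are taken inside $\bbr{1,n}^d$. Let $U_s=\{i:w_i>s\}$, $W_s=U_s^+\setminus U_s$ and $\phi_s=\EE(S_{W_s}\mid\F_{U_s})$. Then
\[
S(w)=\int_0^1D_{U_s}\,ds-\int_0^\lambda\sum_{j\ge0}\phi_{s+j\lambda}\,ds .
\]
The first integral has second moment at most $v$.

For the second integral, note that $U_{s+\lambda}^+\subset U_s$. So the sets $W_{s+j\lambda}$, $j\ge0$, are disjoint, and $S_{W_s}$ is independent of $\F_{U_{s+\lambda}}$. We use Jensen's inequality, and then Hoeffding's bound $\EE e^{\theta Y_i}\le e^{\theta^2/2}$ with the coloring of Example \ref{ex:1}. For real $\theta$ this gives
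\[
\EE(e^{\theta\phi_s}\mid\F_{U_{s+\lambda}})\le\EE e^{\theta S_{W_s}}\le\exp(2^{d-1}\theta^2|W_s|).
\]
Successive conditioning yields $\EE\exp(\theta\sum_j\phi_{s+j\lambda})\le\exp(C\theta^2\rho^d)$. By Jensen's inequality in $s$, the moment generating function of the second integral is at most $\exp(C\theta^2\lambda^2\rho^d)$. The inequalities of Chebyshev and Chernoff complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
We use the following case of Hoffman's circulation theorem \cite{Hoffman}.
\begin{quote}
(F) Let $q\in\Z^H$ and $W\subset H$. Suppose that $q(U)\ge-M|\partial_HU|$ for all $U\subset H$, and $q(U)\le M|\partial_HU|$ for all $U\subset W$. Then there is an integer flow $y$ on $E(H)$ such that $q-\dv y$ is nonnegative on $H$ and zero on $W$.
\end{quote}

\emph{Step 1: isoperimetry.} We claim that
\begin{equation}\label{eq:iso}
|\partial_VU|\ge2b^d|U|/k\qquad\text{if }U\subset V\text{ and }|U|\le N/2.
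\end{equation}
This is the method of canonical paths; see \cite{DS}. Divide $V$ into $k^d$ cells of side $b$. Any two sites in one cell, or in two cells with a common face, are joined by an edge.

Let $\rho(Q,Q')$ be the probability that exactly one of two independent uniform points of the cells $Q$ and $Q'$ lies in $U$. Then $\rho$ satisfies the triangle inequality, and
\[
2|U|(N-|U|)=b^{2d}\sum_{Q,Q'}\rho(Q,Q').
\]
If $Q$ and $Q'$ have a common face, then $b^{2d}\rho(Q,Q')$ counts the edges of $\partial_VU$ between them. Also, $b^{2d}\rho(Q,Q)$ is twice the number of such edges inside $Q$. Connect each ordered pair of distinct cells by changing the coordinates one after another. Each common face is crossed by at most $k^{d+1}/2$ of these paths. Hence $|U|N\le k^{d+1}|\partial_VU|/2$, which is \eqref{eq:iso}.

\emph{Step 2: states.}
For nonempty $H\subset V$, $q\in\Z^H$ and $U\subset H$, define the excess $\ex(U)=q(U)-M|\partial_HU|$. Call $(H,q)$ a \emph{state} if, for all $U\subset H$,
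\begin{align}
q(U)&\ge-M|\partial_HU|,\label{eq:A1}\\
\ex(U)&\le h|U|-M|\partial_VU|+2(N-|H|).\label{eq:A2}
\end{align}
Let $\mathcal P(H,q)$ be the compact convex set of nonnegative vectors of the form $q-\dv y$, where $y$ is a real flow on $E(H)$. By (F), condition \eqref{eq:A1} holds if and only if $\mathcal P(H,q)\ne\emptyset$.

If $|U|\le N/2$, then \eqref{eq:iso} gives $h|U|\le M|\partial_VU|/2$. So every state satisfies
\begin{equation}\label{eq:small}
\ex(U)\le-3N|\partial_VU|<0\qquad\text{if }U\subset H\text{ and }1\le|U|\le N/2 .
\end{equation}
A connected component $U$ of $H$ has $\ex(U)=q(U)\ge0$, so it has more than $N/2$ sites. Therefore $H$ is connected and $|H|>N/2$. Applying \eqref{eq:A1} and \eqref{eq:small} to single sites gives $|q(i)|\le M\deg_H(i)$.

\emph{Step 3: states with $q(H)<2N$.}
We show that such a state can be written as
\begin{equation}\label{eq:leaf}
q=\dv y+q(H)\ind_{\{o\}},
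\end{equation}
with $o\in H$ and an integer flow $y$ on $E(H)$.

Fix $s=q-\dv y_0\in\mathcal P(H,q)$. Summing over the edges from $i\in U$ to $j\in H\setminus U$, we have
\[
\ex(U)=s(U)-\sum\big(M-y_0(i,j)\big).
\]
Call a nonempty set $U\subset H$ \emph{closed} if every term in this sum is less than $2N$. Since $s(U)\le q(H)<2N$, every set of positive excess is closed.

A closed set has $\ex(U)\ge-2N|\partial_VU|$, so it has more than $N/2$ sites by \eqref{eq:small}. Any two closed sets therefore intersect, and their intersection is again closed. Hence all closed sets contain a common site $o$. No subset of $H\setminus\{o\}$ has positive excess, and (F) with $W=H\setminus\{o\}$ gives \eqref{eq:leaf}.

\emph{Step 4: reducing states with $q(H)\ge2N$.}
Call such a state \emph{reduced} if
\[
q(W)+M|\partial_HW|\ge2|W|\qquad\text{for all }W\subset H.
\]
Suppose that this fails for some $W$, and let $H'=H\setminus W$. Then
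\[
\ex(H')=q(H)-q(W)-M|\partial_HW|>0 .
\]
By \eqref{eq:small}, $|H'|>N/2$, and so no subset of $W$ has positive excess. Take the flow $y$ given by (F). Write $y=y'+y''$, where $y'$ is the restriction of $y$ to $E(H')$, and put
\[
q'=q-\dv y''=(q-\dv y)+\dv y'.
\]
This vector vanishes on $W$, has the same total as $q$, and satisfies \eqref{eq:A1} on $H'$.

To check \eqref{eq:A2}, sum over the edges from $i\in H'$ to $j\in W$:
\[
\sum\big(M-y(i,j)\big)=M|\partial_HW|+q(W)<2|W| .
\]
All terms are nonnegative. For $U\subset H'$, the excess in $(H',q')$ equals the excess in $(H,q)$ plus the part of this sum with $i\in U$. So it grows by less than $2|W|$, and $(H',q')$ is a state.

Repeating this step, we reach a reduced state $(H',q')$ such that $H'\subset H$ and $q-q'$ is the divergence of an integer flow on $E(H)\setminus E(H')$. In particular, $\mathcal P(H',q')\subset\mathcal P(H,q)$.

\emph{Step 5: the vector $t$.}
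For any state, define
\[
\Phi(H,q)=\max_{s\in\mathcal P(H,q)}\sum_{i\in H}\log(1+s(i))\ \ge0 .
\]
Step 4 does not increase $\Phi$. Let $(H,q)$ be reduced and let $s$ be a maximizer. Applying (F) to $q-2$ with $W=\emptyset$ gives $s^*\in\mathcal P(H,q)$ with $s^*\ge2$ on $H$. Put $t(i)=1+\lfloor s(i)/2\rfloor$. Then
\[
\tfrac13(1+s)\le t\le\tfrac12(s+s^*).
\]
The vector on the right lies in $\mathcal P(H,q)$, so $(H,q-t\ind_A)$ satisfies \eqref{eq:A1} for every $A\subset H$. Lowering $q$ preserves \eqref{eq:A2}, so this pair is a state.

If $s'\in\mathcal P(H,q-t\ind_A)$, then $s'+t\ind_A\in\mathcal P(H,q)$. Concavity and the first-order condition at $s$ give
\[
\sum_{i\in H}\log\frac{1+s'(i)}{1+s(i)}\le\sum_{i\in H}\frac{s'(i)-s(i)}{1+s(i)}\le-\sum_{i\in A}\frac{t(i)}{1+s(i)} .
\]
Therefore
\begin{equation}\label{eq:drop}
\Phi(H,q-t\ind_A)\le\Phi(H,q)-|A|/3 .
\end{equation}

\emph{Step 6: the tree.}
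The pair $H=V$, $q\equiv h$ is a reduced state, and we take it as the root. Each inner node is a reduced state $(H,q)$, with $t$ chosen as in Step 5. For nonempty $A\subset H$, consider the state $(H,q-t\ind_A)$. If its total is less than $2N$, the child with index $A$ is a leaf, and \eqref{eq:leaf} gives \eqref{eq:child}. Otherwise the child is the reduced state from Step 4, and \eqref{eq:child} holds with $u_\beta=0$.

At the root, $\Phi\le N\log(1+h)$ by concavity. By \eqref{eq:drop}, the indices $A$ along any branch have total size at most $\Delta$. This bounds the depth. A node is determined by listing the elements of these indices in order and marking the last element of each. After padding with blanks, this is a word of length $\Delta$ in $2N+1$ letters. Hence $|\T|\le(2N+1)^\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lll}]
For a set $U$ of vertices, let $Z(U)$ be the sum over independent subsets of $U$. We show by induction on $|U|$ that
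\[
Z(U)\ge(1-2|a_\beta|)\,Z(U\setminus\{\beta\})>0\qquad\text{for }\beta\in U .
\]
Let $U'$ be obtained from $U$ by deleting $\beta$ and its neighbors. Then $Z(U)=Z(U\setminus\{\beta\})+a_\beta Z(U')$. Deleting the neighbors one at a time and using the induction hypothesis gives $Z(U\setminus\{\beta\})\ge Z(U')/2>0$. This proves the claim, and the first inequality of the lemma follows by iteration. The second holds because $1-2a\ge e^{-4a}$ for $0\le a\le1/4$.
\end{proof}

\end{document}
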